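# Correct ε-Efficiency; Locally Nonconical Sets and Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible value close to the weakly infimal set may be far from every weakly infimal value that dominates it. We ask when convexity prevents this. For two lower semicontinuous convex criteria it always does. On a compact convex semialgebraic feasible set, it does for all finite families of convex criteria that are real analytic on the whole space if and only if the set is locally nonconical. This equivalence can fail without semialgebraicity. In finite dimension, the polyhedral cones are exactly the ordering cones for which local nonconicality of a compact feasible set suffices.

*Keywords:* Vector optimization, ε-efficiency, weakly infimal set, Pareto optimizing sequences, locally nonconical sets, polyhedral cones, semialgebraic sets

## 1. Introduction

Consider the three convex criteria

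$$F(u,t)=\Big(t,\ \frac{u^2}{2-t}+u,\ \frac{u^2}{2-t}-u\Big),\qquad (u,t)\in[-1,1]^2. \tag{1}$$

The points $(0,t)$ minimize $F_2+F_3$, so they are weakly efficient. Every other weakly efficient point has $t=-1$, because for $u\neq0$ a decrease of $t$ improves all three criteria. The values at $x_k=(1/k,0)$ tend to the weakly efficient value $(0,0,0)$. But $F_3(x_k)<0$, so every weakly efficient value below $F(x_k)$ has first coordinate $-1$. Thus $x_k$ is almost weakly efficient, yet no small change of its value makes it weakly efficient without worsening some criterion.

Bolintinéanu [5] distinguished these two forms of approximate efficiency. A point is *ε-weakly efficient* if its value lies within $\varepsilon$ of a weakly infimal value. It is *ε-correct weakly efficient* if that value can be chosen to dominate it. Letting $\varepsilon\to0$ gives the *asymptotically weakly Pareto optimizing* (a.w.p.) sequences and the *correct* ones. The Ekeland-type principle [5, Theorem 3.3] is stated for correct points, and [5, Example 2.28] shows, on a nonconvex problem, that the two tolerances can be very different.

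We ask for which convex problems every a.w.p. sequence is correct. The answer involves a notion from the theory of continuous sections [1, 11]. A closed convex set $S\subset\mathbb R^n$ is *locally nonconical* (LNC) if, whenever $x_k\to x$ in $S$ and $x'\in S$,

$$x_k+\tfrac12(x'-x)\in S\quad\text{for all large }k .$$

**Theorem 1.1.** *Let $S\subset\mathbb R^n$ be a nonempty compact convex semialgebraic set, and let the criteria be ordered componentwise. The following statements are equivalent:*

(i) *$S$ is LNC.*

(ii) *For every $m$ and every $F:\mathbb R^n\to\mathbb R^m$ with convex real analytic components, every a.w.p. sequence for $F$ on $S$ is correct.*

(iii) *For every $m$ and every $F:\mathbb R^n\to\mathbb R^m$ with convex polynomial components, there are $L,\alpha>0$ such that, for all $\varepsilon>0$, each ε-weakly efficient point of $S$ is $L\varepsilon^\alpha$-correct weakly efficient.*

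(iv) *For every linear $F:\mathbb R^n\to\mathbb R^n$, every a.w.p. sequence for $F$ on $S$ is correct.*

In particular, the two notions agree for convex polynomial programs with a compact feasible set, whatever the number of criteria. They can differ for linear semidefinite programs. We also settle the case of two criteria (Theorem 3.1), show that semialgebraicity cannot be dropped from Theorem 1.1 (Theorem 4.3), and characterize the polyhedral cones by the same property (Theorem 4.4).

Error bounds for weak efficiency have been studied in [6, 7], and measures of approximation quality are compared in [12]. Our question differs from these in asking for a weakly efficient value that is both close and dominating. It can be read as a lower semicontinuity question for the weakly minimal sets of sections of the image; see [9] for the general stability theory. We know of no earlier answer to it.

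## 2. Preliminaries

### 2.1. Two distances to the weakly infimal set

Let $Y$ be a finite dimensional Euclidean space and $C\subset Y$ a closed convex pointed cone with nonempty interior. We write $y\le_C y'$ if $y'-y\in C$, and $y<_Cy'$ if $y'-y\in\operatorname{int}C$. The dual cone is $C^+$. When $Y=\mathbb R^m$ and no cone is specified, $C=\mathbb R^m_+$.

For the problem of minimizing $F:S\to Y$, put

$$W=\mathrm{INF}_w(F)=\{y\in\overline{F(S)}\mid \text{no }x\in S\text{ satisfies }F(x)<_Cy\},$$

and let $E_w=\{x\in S\mid F(x)\in W\}$ be the set of weakly efficient points. The set $W$ is closed. For $x\in S$ define

$$\delta(x)=\mathrm d\big(F(x),W\big),\qquad \rho(x)=\mathrm d\big(F(x),\,W\cap(F(x)-C)\big).$$

Then $x$ is ε-weakly efficient iff $\delta(x)\le\varepsilon$, and ε-correct weakly efficient iff $\rho(x)\le\varepsilon$.

**Definition 2.1.** The problem is *correct* if $\delta(x_k)\to0$ implies $\rho(x_k)\to0$ for every sequence $(x_k)$ in $S$.

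**Remark 2.2.** Let $S$ be compact and $F$ continuous. Then $W=F(E_w)$. Also $\rho$ is finite, as one sees by minimizing a nonzero element of $C^+$ over $F(S)\cap(F(x)-C)$. Hence the problem is correct iff every a.w.p. sequence is correct. By compactness, this holds iff $\rho(x_k)\to0$ whenever $x_k\to\bar x\in E_w$.

If $\bar x$ is Pareto efficient, this is automatic, since any values below $F(x_k)$ must tend to $F(\bar x)$. The whole difficulty lies at points that are only weakly efficient.

**Lemma 2.3.** *Let $S$ be compact and semialgebraic, and let $F:\mathbb R^n\to\mathbb R^m$ be polynomial. If the problem is correct, then $\rho\le L\delta^\alpha$ on $S$ for some $L,\alpha>0$.*

**Proof.** By the Tarski–Seidenberg theorem, the function $\omega(r)=\sup\{\rho(x)\mid\delta(x)\le r\}$ is semialgebraic. It is bounded, $\omega(0)=0$, and correctness gives $\omega(r)\to0$ as $r\to0$. A semialgebraic function of one variable that tends to $0$ at $0^+$ is $O(r^\alpha)$ for some $\alpha>0$ (see [4]). □

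### 2.2. Locally nonconical sets

The next two lemmas are elementary, and we include their proofs. The first is the property of faithfully convex functions [10] that we need.

**Lemma 2.4.** *If $f:\mathbb R^n\to\mathbb R$ is convex, real analytic and constant on a segment $[x,x']$, then $f$ is invariant under translation by every multiple of $c=x'-x$.*

**Proof.** By analyticity, $f$ is constant on $x+\mathbb Rc$. Apply convexity to $(1-\eta)z+\eta(x+\tau c/\eta)$ and let $\eta\to0^+$. This gives $f(z+\tau c)\le f(z)$ for all $z$ and $\tau$, and equality follows by symmetry. □

**Lemma 2.5.**

(i) *If $S$ is LNC, $x_k\to x$ in $S$, $x'\in S$ and $0\le\theta<1$, then $x_k+\theta(x'-x)\in S$ for large $k$.*

(ii) *Closed convex sets of dimension at most two are LNC. So are finite products and finite intersections of LNC sets.*

(iii) *If $g:\mathbb R^n\to\mathbb R$ is convex and real analytic, then $\{g\le0\}$ is LNC.*

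**Proof.** Repeated use of the definition gives (i) for $\theta=1-2^{-j}$, and convexity gives the other values.

For (ii) and (iii), let $x\ne x'$ and let $o$ be their midpoint. There is nothing to prove if $o$ is a relative interior point. Otherwise, in dimension two, the set coincides near $o$ with a supporting half-plane whose boundary contains $[x,x']$. This half-plane contains $x_k+\frac12(x'-x)$. Products and intersections are immediate.

In (iii), if $g(o)<0$ we use continuity. If $g(o)=0$, then $g$ vanishes on $[x,x']$ and Lemma 2.4 applies. □

Strictly convex sets and zonoids are also LNC [1]. The P-sets of Balashov [2] are a closely related class.

## 3. When an a.w.p. sequence is correct

### 3.1. Two criteria

No compactness is needed here.

**Theorem 3.1.** *Let $S$ be a convex subset of a normed space. Let $F:S\to\mathbb R^2$ have convex lower semicontinuous components, and assume $W\ne\emptyset$. Then $\rho=\delta$ on $S$.*

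**Proof.** Let $z\in F(S)$ and $y\in W$ with $y\not\le z$, say $y_1>z_1$. It suffices to find $w\in W$ with $w\le z$ and $\|z-w\|\le\|z-y\|$. Put

$$\beta=\inf\{F_2(x)\mid x\in S,\ F_1(x)\le z_1\},\qquad w=(z_1,\beta).$$

Since $y\in W$, we have $y_2\le\beta\le z_2$. So $w\le z$ and $\|z-w\|\le\|z-y\|$. By the definition of $\beta$, no feasible value is strictly below $w$.

It remains to show that $w\in\overline{F(S)}$. Choose $x_k,x'_k\in S$ with

$$F_1(x_k)\le z_1,\qquad F_2(x_k)\to\beta,\qquad F(x_k')\to y .$$

A finite convex lower semicontinuous function is continuous on a segment. Hence, for large $k$, some $q_k\in[x_k,x_k']$ satisfies $F_1(q_k)=z_1$. Then

$$\beta\le F_2(q_k)\le\max\{F_2(x_k),F_2(x_k')\}\to\beta ,$$

so $F(q_k)\to w$. □

For an arbitrary ordering cone in the plane, a linear change of coordinates gives $\rho\le L\delta$, with $L$ depending only on the cone.

### 3.2. Analytic criteria on an LNC set

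**Theorem 3.2.** *Let $C$ be polyhedral, let $S\subset\mathbb R^n$ be nonempty, compact and LNC, and let $F:\mathbb R^n\to Y$ be $C$-convex and real analytic. Then the problem is correct.*

**Proof.** Write $C=\{y\mid\langle\lambda_i,y\rangle\ge0,\ 1\le i\le N\}$ with all $\lambda_i\neq0$. Let $x_k\to\bar x\in E_w$. It is enough to show that $\rho(x_k)\to0$ along a subsequence. Put

$$f_i=\langle\lambda_i,F-F(\bar x)\rangle,\qquad \Sigma=\{x\in S\mid f_i(x)\le0\ \ \forall i\},\qquad J=\{j\mid f_j=0\text{ on }\Sigma\}.$$

By averaging points of $\Sigma$ we obtain $\hat x\in\Sigma$ with $f_i(\hat x)<0$ for all $i\notin J$. Since $\bar x\in E_w$, the set $J$ is not empty. Let

$$\Sigma_J=\{x\in S\mid f_j(x)\le0\ \ \forall j\in J\}.$$

We claim that

$$f_j=0\ \text{ on }\Sigma_J\qquad(j\in J). \tag{2}$$

Indeed, suppose that $x\in\Sigma_J$ and $f_j(x)<0$. For small $\eta>0$ the point $\hat x+\eta(x-\hat x)$ belongs to $\Sigma$ and $f_j$ is negative there. This contradicts $j\in J$.

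Call $x\in S$ *$J$-minimal* if no $x'\in S$ satisfies $f_j(x')<f_j(x)$ for all $j\in J$. Such a point is weakly efficient. Let $w_k$ minimize $\sum_{j\in J}f_j$ over the compact set

$$\{x\in S\mid f_j(x)\le f_j(x_k)\ \ \forall j\in J\}.$$

Then $w_k$ is $J$-minimal. Passing to a subsequence, we may assume that $w_k\to w\in\Sigma_J$.

Fix $\eta\in(0,1)$ and put $q=(1-\eta)\bar x+\eta\hat x$. Then $q\in\Sigma$ and $f_i(q)<0$ for $i\notin J$. For $\theta<1$ close to $1$, these strict inequalities also hold at $q_\theta=w+\theta(q-w)$. By Lemma 2.5(i),

$$b_k=w_k+\theta(q-w)\in S\quad\text{for large }k. \tag{3}$$

By (2) and Lemma 2.4,

$$f_j(b_k)=f_j(w_k)\le f_j(x_k)\qquad(j\in J).$$

In particular $b_k$ is $J$-minimal. For $i\notin J$ we have $f_i(b_k)\to f_i(q_\theta)<0$, whereas $f_i(x_k)\to0$. Therefore $b_k\in E_w$ and $F(b_k)\le_CF(x_k)$ for large $k$. It follows that

$$\limsup_k\rho(x_k)\le\|F(\bar x)-F(q_\theta)\|.$$

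Let $\theta\to1$, and then $\eta\to0$. □

Separating the constraints that hold with equality, and translating along their common directions of constancy, is a device from the stability theory of weakly analytic convex inequalities [3]. Here the translation is applied to $J$-minimal points, so it also preserves weak efficiency.

Lemmas 2.3 and 2.5 now give the following.

**Corollary 3.3.** *Let $F_1,\dots,F_m,g_1,\dots,g_p$ be convex real analytic functions on $\mathbb R^n$. If $S=\{g_1\le0,\dots,g_p\le0\}$ is nonempty and compact, then the problem is correct. If all these functions are polynomials, then $\rho\le L\delta^\alpha$ for some $L,\alpha>0$.*

No constraint qualification is required. Example (1) shows that analyticity in a neighborhood of $S$ would not be enough.

**Remark 3.4.** If $S$ is only closed and LNC, then $\delta(x_k)\to0$ still implies $\rho(x_k)\to0$ for *bounded* sequences. To see this, apply the proof of Theorem 3.2 to the intersection of $S$ with a cube centered at a cluster point $\bar x$. The points $b_k$ can be taken in the interior of the cube, so by convexity they are weakly efficient on $S$.

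**Example 3.5.** Boundedness cannot be omitted, even for unconstrained convex quadratic problems. Let

$$F(u,v)=\big(v^2,\ u,\ (u+v)^2\big)\quad\text{on }\mathbb R^2,\qquad x_k=(k,1/k).$$

The image of $F$ is closed. The points with $v=0$ are weakly efficient, and comparison with $(k+1/k,0)$ gives $\delta(x_k)\le\sqrt2/k$.

No point with $v\ne0$ and $u+v>0$ is weakly efficient. So if $(u,v)\in E_w$ and $F(u,v)\le F(x_k)$, then either $u\le1$, or $v=0$ and $1<u\le k$. For $k\ge3$, the second or the third criterion, respectively, drops by at least $2$. Hence $\rho(x_k)\ge2$.

## 4. The role of the feasible set and of the cone

### 4.1. A converse to Theorem 3.2

**Theorem 4.1.** *Let $S\subset\mathbb R^n$ be a compact convex set that is not LNC. Then there is a linear map $F:\mathbb R^n\to\mathbb R^n$ for which no estimate $\rho\le\omega(\delta)$ holds on $S$ with $\omega:\mathbb R_+\to\mathbb R_+$ nondecreasing and*

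$$\int_0^1\frac{\omega(r)}{r}\,dr<\infty. \tag{4}$$

**Proof.** We may work in the affine hull of $S$, because repeating a criterion or adding a constant to it changes $\rho$ and $\delta$ only by bounded factors. So assume that $\operatorname{int}S\neq\emptyset$. Then $n\ge3$ by Lemma 2.5(ii).

*Step 1: coordinates.* There are $x_k\to x$ in $S$ and $x'\in S$ such that $x_k+\frac12(x'-x)\notin S$ for all $k$. Then $x\neq x'$, and their midpoint is a boundary point of $S$. A supporting hyperplane at the midpoint contains $x$ and $x'$. We can therefore choose affine coordinates $(u,s,t)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ such that

$$S\subset\{s\ge0\},\qquad x=(0,0,-5),\qquad x'=(0,0,5),\qquad(0,1,0)\in\operatorname{int}S .$$

The function $h(u,t)=\inf\{s\mid(u,s,t)\in S\}$ is convex. It is finite near $(0,0)$, and $h(0,t)=0$ for $|t|\le5$. Hence it is finite and $L$-Lipschitz on $\{|u|\le r_0\}\times[1,4]$, for some $L,r_0>0$.

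Write $x_k=(u_k,s_k,t_k-5)$, so that $(u_k,s_k,t_k)\to0$ and $(u_k,s_k,t_k)\notin S$. Since $(u_k,1,t_k)\in S$ for large $k$, we get

$$h(u_k,t_k-5)\le s_k<h(u_k,t_k).$$

By convexity,

$$h(u_k,\cdot)\ \text{ is strictly increasing on }[1,4]\text{ for large }k. \tag{5}$$

*Step 2: the criteria.* Let $g_1,\dots,g_{n-1}$ be the vertices of a simplex in $\mathbb R^{n-2}$ containing the ball of radius $5L$ centered at $0$. The map

$$F(u,s,t)=\big(s+\langle g_1,u\rangle,\ \dots,\ s+\langle g_{n-1},u\rangle,\ t\big)$$

is invertible, and

$$F(u',s',t')\le F(u,s,t)\ \Longrightarrow\ t'\le t\ \text{ and }\ s'+5L|u'-u|\le s. \tag{6}$$

Strict domination gives strict inequalities in (6). For $1<t<4$ put

$$Z_t=\{u\mid |u|\le r_0,\ h(u,\cdot)\text{ is nonincreasing on }[1,t]\}.$$

These sets are closed, contain $0$, and decrease as $t$ increases. We claim that, for $(u,s,t)\in S$ with $|u|<r_0$ and $1<t<4$,

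$$(u,s,t)\in E_w\iff s=h(u,t)\ \text{ and }\ u\in Z_t. \tag{7}$$

Suppose the point is weakly efficient. Then $h(u,t')\ge s$ for $1\le t'<t$, since otherwise $(u,h(u,t'),t')$ would dominate it strictly. Continuity and convexity of $h(u,\cdot)$ give the right side of (7).

Conversely, suppose that the right side holds and that $(u',s',t')\in S$ dominates the point strictly. By convexity of $S$ we may take $(u',s',t')$ as close to $(u,s,t)$ as we wish. Then

$$s'\ge h(u',t')\ge h(u,t')-L|u'-u|\ge s-L|u'-u|,$$

which contradicts the strict form of (6). This proves (7).

*Step 3: halving the distance to $Z_t$.* Suppose that $\rho\le\omega(\delta)$, with $\omega$ as in the statement. Fix $u=u_k$ with $k$ large, and put $r(t)=\mathrm d(u,Z_t)$. This function is nondecreasing and $r(t)\le|u|$. By (5), $r(2)>0$.

Let $t\in[2,3]$ and $z=(u,h(u,t),t)$, and let $u''$ be a point of $Z_t$ nearest to $u$. By (7), the point $(u'',h(u'',t),t)$ is weakly efficient. Its distance from $z$ is at most $(1+L)r(t)$. Since $F$ is invertible, there is therefore a point $w=(u',s',t')\in E_w$ with

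$$F(w)\le F(z),\qquad\|w-z\|\le\omega_1(r(t)).$$

Here $\omega_1(r)=a\,\omega(br)$, with constants $a,b>0$ independent of $k$ and $t$. By (4),

$$\sum_{j\ge0}\omega_1(2^{-j}|u|)\le\frac1{\ln2}\int_0^{2|u|}\frac{\omega_1(r)}r\,dr<\min\{1,r_0/2\} \tag{8}$$

if $k$ is large enough, and we may also assume $|u|<r_0/2$. Then (7) applies to $w$, so $s'=h(u',t')$ and $u'\in Z_{t'}$.

By (6) we have $t'\le t$, so $h(u'',t)\le h(u'',t')$. Using (6) once more,

$$5L|u'-u|\le h(u,t)-h(u',t')\le h(u'',t)-h(u'',t')+2Lr(t)+L|u'-u|\le2Lr(t)+L|u'-u|.$$

Thus $|u'-u|\le r(t)/2$. We have found $t'$ such that

$$t-\omega_1(r(t))\le t'\le t,\qquad r(t')\le r(t)/2 .$$

Start from $\tau_0=3$ and iterate. By (8), we obtain numbers $\tau_j\in[2,3]$ with $r(\tau_j)\le2^{-j}|u|$ for all $j$. This contradicts $r(\tau_j)\ge r(2)>0$. □

**Proof of Theorem 1.1.** Theorem 3.2 gives (i)⇒(ii), Lemma 2.3 gives (ii)⇒(iii), and (iii)⇒(iv) is clear. If (iv) holds, then by Lemma 2.3 every linear problem with $n$ criteria satisfies an estimate with $\omega(r)=Lr^\alpha$. This function satisfies (4), so $S$ is LNC by Theorem 4.1. □

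**Example 4.2.** Let $S$ be the set of positive semidefinite matrices of order $d\ge3$ and trace one. Take

$$v=(\cos\theta)e_1+(\sin\theta)e_3,\qquad x=e_1e_1^T,\qquad x'=e_2e_2^T.$$

Then $vv^T\to x$ as $\theta\to0$. The principal minor of $vv^T+\frac12(x'-x)$ with indices $1,3$ equals $-\frac12\sin^2\theta$. So $S$ is not LNC, and some linear problem on $S$ has an a.w.p. sequence that is not correct.

### 4.2. Semialgebraicity cannot be dropped

**Theorem 4.3.** *There is a compact convex set $S\subset\mathbb R^3$ which is not LNC, and on which every linear problem with values in $\mathbb R^m$, for every $m$, is correct.*

**Proof.** For integers $\nu\ge2$ and $t\in[0,1]$ put

$$\xi_\nu=2^{-\nu},\qquad a_\nu(t)=t\exp\big(-e^{\nu(2-t)}\big).$$

Each $a_\nu$ is convex and increasing, with $a_\nu(0)=0$ and $\sqrt{a_\nu(1)}\le\xi_\nu/4$. Moreover

$$\lim_{\nu\to\infty}\frac{\sqrt{a_\nu(t')}}{a_\nu(t'')}=0\qquad(0\le t'<t''\le1). \tag{9}$$

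Let $\Delta=\{(u,s)\mid u^2\le s\le1\}$ and $P(u)=(u,u^2)$. Let $n_u$ be the linear functional $(u',s')\mapsto s'-2uu'$, an inner normal to $\Delta$ at $P(u)$. Define

$$S=\big\{(z,t)\in\Delta\times[0,1]\ \big|\ n_{\xi_\nu}(z-P(\xi_\nu))\ge a_\nu(t)\ \ \forall\nu\ge2\big\}. \tag{10}$$

For $z=(u,s)$, the left side of the $\nu$-th constraint equals $(s-u^2)+(u-\xi_\nu)^2$. The slices of $S$ decrease as $t$ increases, and the slice at $t=0$ is $\Delta$. Also

$$(P(u),t)\in S\iff|u-\xi_\nu|\ge\sqrt{a_\nu(t)}\ \ \forall\nu\qquad(|u|\le1). \tag{11}$$

The intervals excluded in (11) are pairwise disjoint and do not contain $0$. So $S$ contains the segment $\Gamma=\{(0,0)\}\times[0,1]$, which is its face $\{s=0\}$. The points $(P(\xi_\nu),0)\in S$ tend to the lower end of $\Gamma$, while $(P(\xi_\nu),\frac12)\notin S$. Hence $S$ is not LNC.

*Step 1: reduction to $\Gamma$.* Let $F$ be linear and $x_k\to\bar x\in E_w$. We use the notation of the proof of Theorem 3.2, and pass to subsequences freely. That proof used the LNC property only in (3).

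By Lemma 2.5(ii), any finite number of the constraints in (10) define an LNC subset of $\Delta\times[0,1]$. Near a point outside $\Gamma$, only finitely many constraints matter. Thus (3) holds if $q_\theta\notin\Gamma$, and it is trivial if $w=q$. Since $\Gamma$ is a face, it remains to treat the case where $\Sigma_J$ contains two distinct points of $\Gamma$.

In this case the $f_j$, $j\in J$, are linear functionals of $z$ alone. If no vector makes all of them negative, then $E_w=S$ and $\rho=0$. So assume that such a vector exists. Then the cone $D$ generated by these functionals is pointed, and every $J$-minimal point projects to the boundary of $\Delta$. By separation, a point of $S$ above $P(u)$, with $|u|<1$, is $J$-minimal iff $n_u\in D$.

By (2), all points of $\Sigma_J$ are $J$-minimal. The projection of $\Sigma_J$ is thus a convex subset of the boundary of $\Delta$ containing the origin. Hence $\Sigma_J=\Gamma$, and $\bar x=(0,0,\bar t)$.

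If $J$ contains all the indices, then $F(w_k)\le F(x_k)$ and $F(w_k)\to F(\bar x)$, which gives $\rho(x_k)\to0$. Otherwise $\hat x=(0,0,\hat t)$ with $\hat t\ne\bar t$. On $\Gamma$, each $f_i$ with $i\notin J$ is negative precisely on the side of $\bar x$ containing $\hat x$. As in Theorem 3.2, it now suffices to find, for $t'$ on this side and arbitrarily close to $\bar t$,

$$J\text{-minimal points }b_k\to(0,0,t')\ \text{ with }\ f_j(b_k)\le f_j(x_k)\quad(j\in J). \tag{12}$$

*Step 2: the case $\hat t>\bar t$.* Let $w'_k$ minimize $\max_{j\in J}(f_j-f_j(x_k))$ on $S$ subject to $f_i\le f_i(x_k)$ for $i\notin J$. Then $w_k'\in E_w$ and $F(w_k')\le F(x_k)$. We may assume that $w_k'\to(0,0,t^*)\in\Sigma$, where necessarily $t^*\ge\bar t$.

If $t^*=\bar t$, then $\rho(x_k)\to0$. If $t^*>\bar t$, the constraints with $i\notin J$ are inactive for large $k$. By convexity, $w_k'$ then minimizes the maximum over all of $S$, so it is $J$-minimal. Lowering its last coordinate to any $t'\in(\bar t,t^*)$ gives (12).

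*Step 3: the case $\hat t<\bar t$.* Fix $0<t'<t''<\bar t$. For large $k$, the projection of $w_k$ is $P(u_k)$, with $u_k\to0$. If $(P(u_k),t')\in S$ for infinitely many $k$, these points satisfy (12). Otherwise, by (11), for all large $k$ there is $\nu=\nu(k)$ such that

$$|u_k-\xi_\nu|<r_k:=\sqrt{a_\nu(t')},$$

and $\nu(k)\to\infty$. Fix one of these positive numbers $u_k$ and call it $u_*$.

The pointed planar cone $D$ contains $n_0$ and $n_{u_*}$. So it is generated by two independent functionals $\ell_1,\ell_2$. For $0<u<u_*$, the functional $n_u$ is a combination of $\ell_1,\ell_2$ with positive coefficients, and it vanishes on $P'(u)$. We may therefore assume that $\ell_1\circ P$ increases and $\ell_2\circ P$ decreases on $(0,u_*)$.

For large $k$, the two points $(P(\xi_\nu\pm r_k),t')$ belong to $S$ and are $J$-minimal. We show that one of them satisfies the inequalities in (12). Let $z_k$ be the projection of $x_k$, so that $\ell_i(P(u_k))\le\ell_i(z_k)$ for $i=1,2$. If neither point satisfies these inequalities, monotonicity gives

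$$\ell_1(P(\xi_\nu-r_k))\le\ell_1(z_k)<\ell_1(P(\xi_\nu+r_k)),$$
$$\ell_2(P(\xi_\nu+r_k))\le\ell_2(z_k)<\ell_2(P(\xi_\nu-r_k)).$$

Hence $\|z_k-P(\xi_\nu)\|=O(r_k)$. The last coordinate of $x_k$ exceeds $t''$ for large $k$, so (10) yields $a_\nu(t'')=O\big(\sqrt{a_\nu(t')}\big)$. By (9), this can happen for only finitely many $k$. Thus (12) holds. □

### 4.3. A characterization of polyhedral cones

We use the following known fact (see [8]): a closed convex cone $C$ in a finite dimensional space is polyhedral iff its cone of feasible directions $C+\mathbb Rc$ is closed at every $c\in C$.

**Theorem 4.4.** *The cone $C$ is polyhedral if and only if every linear problem with values in $(Y,C)$ on a compact LNC set is correct.*

**Proof.** Theorem 3.2 gives one implication. Suppose that $C$ is not polyhedral. Choose

$$c\in C\setminus\{0\},\qquad v\in\overline{C+\mathbb Rc}\setminus(C+\mathbb Rc),\qquad e\in\operatorname{int}C .$$

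Some $\lambda\ne0$ is nonnegative on the convex cone $C+\mathbb Rc\neq Y$. Then $\lambda\in C^+$, $\langle\lambda,c\rangle=0$, $\langle\lambda,v\rangle\ge0$ and $\langle\lambda,e\rangle>0$.

Put $u_k=2^{-k}$ for $k\geq1$. Since $u_kv+c\notin C$ and $C$ is closed, there is $\sigma_k\in(0,1]$ such that $u_kv+se+c\notin C$ for $0\le s\le\sigma_k$. The convex function

$$\phi(u)=\sum_{j\ge1}2^{-j}\min(\sigma_1,\dots,\sigma_j)\,(u-u_{j+1})_+$$

vanishes at $0$ and takes values in $(0,1]$ on $(0,1]$. It also satisfies $\phi(u_k)\le\sigma_k$. Let

$$S=\{(u,s)\mid0\le u\le1,\ \phi(u)\le s\le1\}\times[0,1],\qquad F(u,s,t)=uv+se+tc .$$

The set $S$ is LNC by Lemma 2.5(ii). The points $(0,0,t)$ minimize $\langle\lambda,F\rangle$, so they are weakly efficient.

At every other point of $S$ we have $s>0$. Then $uv+se$ lies in $\operatorname{int}(C+\mathbb Rc)=\operatorname{int}C+\mathbb Rc$, so $uv+se+\tau c\in\operatorname{int}C$ for some $\tau>0$. If also $t>0$, then for small $\eta>0$ the point

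$$\big((1-\eta)u,\ (1-\eta)s,\ t-\eta\tau\big)$$

is feasible and dominates $(u,s,t)$ strictly. Hence $E_w\subset\{u=s=0\}\cup\{t=0\}$.

The points $x_k=(u_k,\phi(u_k),1)$ tend to $(0,0,1)\in E_w$. No point $(0,0,t)$ dominates $x_k$, since this would give $u_kv+\phi(u_k)e+c\in C$. So every weakly efficient value below $F(x_k)$ lies in the compact set $F(S\cap\{t=0\})$.

This set does not contain $c=\lim F(x_k)$. Indeed, applying $\lambda$ to $uv+se=c$ would give $s=0$, hence $u=0$ and $c=0$. Thus $\liminf\rho(x_k)>0$. □

**Corollary 4.5.** *Every continuous $C$-convex problem on a compact convex set is correct if and only if $\dim Y\le2$.*

**Proof.** The case $\dim Y=1$ is clear, and Theorem 3.1 covers $\dim Y=2$. Let $\dim Y\ge3$. By Theorem 4.4 we may assume that $C$ is polyhedral.

Let $c$ span an extreme ray of $C$ and let $e\in\operatorname{int}C$. Two independent functionals $\lambda_1,\lambda_2\in C^+$ vanish at $c$. Normalize them by $\langle\lambda_i,e\rangle=1$, and choose $v$ with $\langle\lambda_1,v\rangle=1$ and $\langle\lambda_2,v\rangle=-1$. On $[-1,1]^2$ put

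$$F(u,t)=tc+\frac{u^2}{2-t}\,e+uv.$$

As in (1), the points $(0,t)$ are weakly efficient, and every weakly efficient point dominating $(1/k,0)$ has $t=-1$. The compact set $F([-1,1]\times\{-1\})$ does not contain $F(0,0)=0$, because $\langle\lambda_1-\lambda_2,F\rangle=2u$ and $F(0,-1)=-c$. So the problem is not correct. □

**Remark 4.6.** For arbitrary compact convex sets we obtain two implications. The LNC property makes all linear problems with componentwise order correct. Conversely, if each such problem is correct with a modulus satisfying (4), then the set is LNC. Theorem 4.3 shows that the second implication fails for correctness alone. We do not have an exact description of the non-semialgebraic sets on which all these problems are correct.
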